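# Private Diffusion Models Escape the Ambient Dimension Exactly on Unions of Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion models attain the optimal Wasserstein rate on unions of low-dimensional subspaces. So does copying the training set, which needs no linear structure. We ask what linear structure contributes once copying is excluded by differential privacy. We show that every distribution on a closed bounded set can be learned privately, with a sample size independent of the ambient dimension, if and only if the set lies in a countable union of finite-dimensional subspaces. This follows from a characterization that holds for each individual distribution. Up to logarithmic factors in $n$, the directions that can be learned privately from $n$ samples are exactly those that $n$ fresh samples are likely to span. One algorithm learns them all, with no distributional assumption. This determines the leading small-noise term of the optimal private score error, and the exact limit of the optimal private sampling error.

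## 1 Introduction

Score-based diffusion models generate data by reversing a noising process, using a score learned from samples (Song et al., 2021). Wu and Cai (2026) study targets on a union of $M$ subspaces of dimension at most $k$ in $\mathbb R^d$, and obtain 1-Wasserstein error $\widetilde O(dM^{3/2}n^{-1/(k\vee2)})$. Their estimator first recovers the subspaces exactly, which gives the normal part of the score in closed form. They suggest that the factor $d$ may be removable, and propose curved and noisy supports as a next step.

**What flatness contributes.** Wasserstein error alone does not distinguish flat supports from curved ones. A random training point achieves the same rate in $n$, with no factor of $d$, on any set with covering numbers $O(r^{-k})$ (Weed and Bach, 2019). But a subspace can be recovered without revealing which samples were used. This suggests a question: *which distributions can be learned without memorization in arbitrarily high dimension, and how much of each can be learned from $n$ samples?* We formalize the absence of memorization as approximate differential privacy.

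### 1.1 Main contributions

For a distribution $\mu$ with independent samples $Z_1,Z_2,\dots$, define the *reproducible span*
$$G_m(\mu):=\mathsf{span}\big\{y:\ \mathbb P[\,y\in\mathsf{span}(Z_1,\dots,Z_m)\,]\ge\tfrac12\big\}.$$
We prove three results.

- One private algorithm learns a subspace containing $G_{cn/\log^{10}n}$ from $n$ samples of any distribution. In high dimension, no private algorithm learns a direction outside $G_{6n}$, even if it knows the distribution up to rotation.
- At small noise level $t$, the optimal private score error has leading term $t^{-2}\,\mathbb E\,\mathrm{dist}(Z,G_m)^2$, with $m$ between these two values.
- The optimal private sampling error tends to the mean distance from $Z$ to the closed span of the flat part of $\mu$. This yields the characterization of supports.

### 1.2 Related works

**Private generation.** He et al. (2023), He (2026) and Zare Moayedi et al. (2026) obtain intrinsic-dimension Wasserstein rates under pure privacy, with polynomial factors in $d$. McMillan et al. (2026) avoid such factors in a learning-augmented setting. Gao et al. (2026) study private score estimation, with rates whose exponent depends on $d$.

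**Private subspace recovery.** Singhal and Steinke (2021) recover one well-populated subspace at a cost independent of $d$. The closest algorithmic result is due to Kaplan et al. (2024). For data of rank $r$, they release a subspace missing $O(r^2\varepsilon^{-1}\log(r/\delta))$ points. These exact methods return subspaces spanned by data points. Section 5 shows that every method of that form can need quadratically more samples than ours.

**Lower bounds.** Fingerprinting (Bun et al., 2014) forces dependence on $d$ for suitable hard distributions. Tsfadia (2024) identifies the spectral gaps that permit dimension-free subspace estimation, and Gaucher et al. (2026) rule out dimension-free mean estimation with unknown covariance. Our lower bound applies to every given distribution. We know of no earlier characterization of this kind.

### 1.3 Notation

For vectors $x_1,\dots,x_n$ and $T\subseteq[n]$, write $\langle T\rangle=\mathsf{span}(x_i:i\in T)$. The random set $T_\rho$ contains each index independently with probability $\rho$. For subspaces $V,F$, put $\dim_FV=\dim(V+F)-\dim F$. If $\nu$ assigns weights to finitely many lines through the origin, $\nu(V)$ is the total weight of the lines in $V$.

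A *circuit modulo $H$* is an index set $C$ whose vectors are minimally dependent in $\mathbb R^d/H$. Its relation is unique up to scale, so $\langle C\rangle\cap H$ is a line or $\{0\}$.

## 2 Problem formulation

### 2.1 Preliminaries

**Privacy.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-private if
$$\mathbb P[\mathcal A(S)\in E]\le e^\varepsilon\,\mathbb P[\mathcal A(S')\in E]+\delta$$
for all events $E$ and all datasets $S,S'$ differing in one entry. Unless stated otherwise, we fix $\varepsilon\in(0,1]$ and $a>1$, and set
$$\delta=n^{-a},\qquad \eta=n\delta+e^{-n/4}.$$
Some condition like $n\delta\to0$ is needed, because releasing a random training point is $(0,1/n)$-private.

**Scores.** Let $X\sim p^\star$ and $X_t=X+\sqrt t\,\xi$, with $\xi\sim\mathcal N(0,I_d)$. Let $s_t^\star$ be the score of $X_t$. For any estimator $\widehat s$, Tweedie's formula gives
$$\mathbb E\|X_t+t\widehat s(X_t)-X\|^2=t^2\,\mathbb E\|\widehat s(X_t)-s_t^\star(X_t)\|^2+\mathbb E\|X-\mathbb E[X\mid X_t]\|^2.\tag{1}$$

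### 2.2 Assumptions

To let $d$ grow while the shape of the target stays fixed, we place that shape in $\ell_2$. Let $\mathbb B$ be the unit ball of $\ell_2$, and let $P_d$ project onto the first $d$ coordinates.

**Assumption 1 (Unknown orientation).** The target $p^\star$ is the law of $UP_dZ$, where $Z\sim\mu$, $\mu$ is a Borel probability measure on $\mathbb B$, and $U\in O(d)$ is unknown.

The score and sampling risks are
$$\mathsf S_{n,d}(t)=\inf_{\widehat s}\sup_U\mathbb E\|\widehat s(X_t)-s^\star_t(X_t)\|^2,\qquad \mathsf W_{n,d}=\inf_{\widehat p}\sup_U\mathbb E\,W_1(p^\star,\widehat p).$$
The infima range over private estimators that use $n$ samples and may know $\mu$. We write $e_q(m)=\mathbb E\,\mathrm{dist}(Z,G_m(\mu))^q$.

Choose a countable union $\mathcal V$ of finite-dimensional subspaces with maximal $\mu$-measure. The *flat part* of $\mu$ is $\mu|_{\mathcal V}$. Let $G_\infty$ be the closed span of its support.

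## 3 Main results

### 3.1 Algorithm

**Motivation.** An empirical version of the reproducible span is
$$H(\rho,\theta):=\text{the largest subspace maximizing }\ \mathbb E\dim(H\cap\langle T_\rho\rangle)-\theta\dim H.$$
This subspace is not private, and it need not contain any data point. However, short linear combinations of data points land in it. We collect them into a weighted family of lines, show that the family is stable, and release a subspace spanned by some of its lines.

**Algorithm 1.** The input is $x_1,\dots,x_n$, with $n\ge2$, and a rate $\rho\le1/2$.

1. Set $J=\lceil\log_2(n+1)\rceil$, $\ell=24J^2$ and $\theta_0=1/(8\ell)$. For $0\le j\le J$, set $\rho_j=2^{1-j/J}\rho$ and $\theta_j=(1+j/J)\theta_0$.
2. Define $\nu_{j,\theta}$ as follows. Each circuit $C$ modulo $H=H(\rho_j,\theta)$ with $|C|\le\ell$ adds weight $\rho_j^{|C|}$ to $\langle C\rangle\cap H$, if this is a line. Put
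$$\nu=\sum_{j=0}^{J-1}\frac J{\theta_0}\int_{\theta_j}^{\theta_{j+1}}\nu_{j,\theta}\,\mathrm d\theta.$$
3. Set $\Delta=24\rho J^2/\theta_0$, $\alpha=\varepsilon/(2\Delta)$, $N=2^{J(\ell+2)}$ and $\gamma=\delta/(16N)$. Draw a set $B$ of lines with probability proportional to
$$\gamma^{\dim\mathsf{span}B}\prod_{L\in B}\big(e^{\alpha\nu(L)}-1\big).$$
4. Output $F=\mathsf{span}B$.

**Score estimator.** We use the normal term of the decomposition in Wu and Cai (2026), with $F$ as the subspace:
$$\widehat s(x)=-(x-\mathsf{proj}_Fx)/t.\tag{2}$$

### 3.2 Theoretical guarantees

Below, $m_n=\lfloor cn/\log^{10}n\rfloor$, where $c>0$ depends only on $\varepsilon$ and $a$.

**Theorem 1 (Learnable directions).** *Let the data be $n$ samples from any distribution $p^\star$ on $\mathbb R^d$.*

*(a) With a suitable $\rho\asymp\log^{-9}n$, Algorithm 1 is private. Its output lies in the span of the data and contains $G_{m_n}(p^\star)$ with probability at least $1-2\delta$.*

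*(b) If a private algorithm always outputs a subspace of the span of the data, its output lies in $G_{6n}(p^\star)$ with probability at least $1-2\eta$.*

In high dimension, the restriction to the span of the data disappears.

**Theorem 2 (Score estimation).** *Let $\omega(t)=\min_{D\ge0}\{Dt+\mathbb E\|Z-P_DZ\|^2\}$, which tends to $0$ with $t$. For every $\mu$, $n\ge2$ and $t>0$,*
$$e_2(6n)-2\eta-\omega(t)\ \le\ \liminf_{d\to\infty}t^2\,\mathsf S_{n,d}(t)\ \le\ \sup_d\,t^2\,\mathsf S_{n,d}(t)\ \le\ e_2(m_n)+2\delta+nt.$$

**Theorem 3 (Sampling).** *For every $\mu$ and $n\geq2$, we have $\liminf_d\mathsf W_{n,d}\ge e_1(6n)-2\eta$. Moreover,*
$$\lim_{n\to\infty}\liminf_{d\to\infty}\mathsf W_{n,d}=\lim_{n\to\infty}\sup_d\mathsf W_{n,d}=\mathbb E\,\mathrm{dist}(Z,G_\infty).$$

**Corollary 1 (Dichotomy).** *Let $K\subseteq\mathbb B$ be closed.*

*(a) If $K$ lies in a countable union of finite-dimensional subspaces, then $\sup_d\mathsf W_{n,d}\to0$ for every $\mu$ on $K$.*

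*(b) Otherwise, $K$ carries a nonatomic $\mu$ with $\liminf_d\mathsf W_{n,d}\ge\mathbb E\|Z\|-2\eta$ for every $n$.*

Three points deserve comment.

- *Complete failure.* The error $\mathbb E\|Z\|$ in Corollary 1(b) is attained by ignoring the data and returning $0$.
- *Adaptivity.* The upper bounds use no knowledge of $\mu$, and no general-position, separation or minimum-mass condition. The lower bounds allow full knowledge of $\mu$.
- *Scope.* The sampling lower bound needs only one generated sample to be private. It covers every sampler driven by a privately trained score.

## 4 Analysis

**Proof sketch of the lower bounds.** The training set of a private algorithm can be hidden inside a slightly larger sample that is independent of the output.

**Lemma 1.** *Let $Y$ be a private function of $S\sim\mu^n$, and let $S'\sim\mu^{6n}$ be independent of $Y$. Let $\mathcal E(y,S)$ be a measurable property of $y$ and the set of sample points that is preserved when points are added. Then $\mathbb P[\mathcal E(Y,S')]\ge\mathbb P[\mathcal E(Y,S)]-\eta$.*

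A random rotation prevents an estimator from finding useful directions outside the span of its data. Lemma 1 then places its useful directions in the span of fresh data.

**Proof sketch of the upper bounds.** These rest on a guarantee for arbitrary inputs.

**Proposition 1.** *There is an absolute constant $c_0>0$ with the following property. Let $\varepsilon\le1$, $\delta\le1/2$ and $\rho\le c_0\varepsilon/(J^9+J^6\log(1/\delta))$. Then Algorithm 1 is $(\varepsilon,\delta)$-private. Its output $F$ lies in the span of the data and has dimension at most $2n\rho/\theta_0$. With probability at least $1-\delta$, it contains every $y$ with $\mathbb P[y\in\langle T_\rho\rangle]\ge1/2$.*

Let $\lambda_H(C,T)$ be the dimension of the intersection of the images of $\langle C\rangle$ and $\langle T\setminus C\rangle$ in $\mathbb R^d/H$. This is the matroid connectivity function. Note that $\lambda_H(C,T_\rho)$ is independent of the event $C\subseteq T_\rho$.

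The next lemma adapts standard arguments on principal partitions (Fujishige, 2009).

**Lemma 2.** *For $0<\theta<1$, the subspace $H=H(\rho,\theta)$ exists and lies in the span of the data. Moreover:*

*(a) $\mathbb E\lambda_H(C,T_\rho)\le\theta|C|$ for every index set $C$.*

*(b) $\mathbb E\dim_F(H\cap\langle T_\rho\rangle)\ge\theta\dim_FH$ for every subspace $F$.*

*(c) $H$ can only grow when $\rho$ increases, $\theta$ decreases, or a vector is appended. It contains every $y$ with $\mathbb P[y\in\langle T_\rho\rangle]\ge\theta$.*

*(d) $\int_0^1\dim H(\rho,\theta)\,\mathrm d\theta=\mathbb E\dim\langle T_\rho\rangle$.*

Part (a) has two consequences, which are the core of the proof. Long circuits disappear after a very small decrease in $\rho$, and short circuits are stable.

**Lemma 3.** *The number $N_i$ of circuits of size $i$ modulo $H(\rho,\theta)$ satisfies $N_i\rho^i\le2(n+1)^{4\theta i+1}$.*

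**Lemma 4.** *Replacing one data point changes $\nu$ by at most $\Delta$ in $\ell_1$ norm.*

Step 3 is a random-cluster model (Fortuin and Kasteleyn, 1972). We compare it with the exponential mechanism (McSherry and Talwar, 2007), and use a sampling argument in the style of Karger (1998).

**Lemma 5.** *Consider steps 3 and 4 on weights supported on at most $N$ lines.*

*(a) They satisfy the $(\varepsilon,\delta)$-privacy inequality for any $\nu,\nu'$ with $\|\nu-\nu'\|_1\le\Delta$.*

*(b) Suppose $\dim F^*\le n$ and $\nu(F^*)-\nu(V)\ge\Lambda(\dim F^*-\dim V)$ for all subspaces $V\subseteq F^*$. If $\alpha\Lambda\ge\log(2n/(\gamma\delta))$, then $F\supseteq F^*$ with probability at least $1-\delta$.*

## 5 Examples

**Finite unions.** Suppose $\mu$ lives on $M$ subspaces of dimension at most $k$. Applying Lemma 6(b) of Appendix C to their sum gives $e_q(m)\le2Mk/(m+1)$.

**A direction containing no data.** Let $\mu$ be uniform on $(u_0\pm u_i)/\sqrt2$, $i\in[M]$, with $u_0,\dots,u_M$ orthonormal. By the birthday paradox, $u_0\in G_m$ once $m\ge C\sqrt M$. A vector with a nonzero $u_i$-coordinate, $i\geq1$, is spanned with probability at most $m/M$. Hence $G_m\subseteq\mathsf{span}(u_0)$ for $m<M/2$.

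Algorithm 1 therefore learns $u_0$, which carries half the second moment, from $\widetilde O(\sqrt M)$ samples. By Theorem 1(b), any private method whose output is spanned by data points returns $\{0\}$ with probability at least $1-2\eta$ while $n<M/12$.

**An analytic curve.** Consider the closed curve $u\mapsto(2^{-j}\cos ju,\,2^{-j}\sin ju)_{j\ge1}$. Distinct points on it are linearly independent, since a finite combination of point masses whose Fourier coefficients vanish at all nonzero frequencies is zero. Every nonatomic law on it thus has $G_\infty=\{0\}$ and limiting sampling error $1/\sqrt3$. Yet the curve lies within $2^{-j}$ of a $2j$-dimensional subspace for every $j$.

## 6 Discussion

Unions of subspaces are more than a tractable model. They are the only closed supports on which every distribution can be learned privately at a cost independent of $d$.

The results have three limits. The lower bounds in Theorems 2 and 3 take $d\to\infty$ with $\mu$ and $n$ fixed. At finite $n$, our bounds match for subspaces and small-noise scores, while for sampling they match only in the limit. Finally, Algorithm 1 uses exact arithmetic and is not claimed to be efficient. A polynomial-time version remains open.

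## A Proof of theorems

### A.1 Proof of Proposition 1

For each $j$, the subspaces $H(\rho_j,\theta)$ form a chain with at most $n+1$ members. Each has at most $(n+1)^\ell$ circuits of size at most $\ell$. So $\nu$ is supported on at most $N$ lines, and privacy follows from Lemmas 4 and 5(a).

Put $H_j=H(\rho_j,\theta_j)$. By Lemma 2(c),
$$H_{j+1}\subseteq H(\rho_j,\theta)\subseteq H_j\qquad\text{for }\theta\in[\theta_j,\theta_{j+1}].\tag{3}$$
Thus $F\subseteq H_0$. Lemma 2(b), applied with the zero subspace, gives $\dim H_0\le2n\rho/\theta_0$.

Set $\Lambda=\theta_0/4$, and let $F^*$ maximize $\nu(V)-\Lambda\dim V$ over subspaces $V$. Then $F^*\subseteq H_0$, and $F^*$ satisfies the first hypothesis of Lemma 5(b). Also,
$$\alpha\Lambda=\frac{\varepsilon\theta_0^2}{192\rho J^2}\asymp\frac{\varepsilon}{\rho J^6},\qquad \log\frac{2n}{\gamma\delta}=O\big(J^3+\log(1/\delta)\big).$$
For small $c_0$, therefore, $F\supseteq F^*$ with probability at least $1-\delta$. By Lemma 2(c), it remains to show $H_J\subseteq F^*$.

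Let $D_j=\dim_{F^*}H_j$. Comparing $F^*$ with $F^*+H_j$ shows that the lines in $H_j$ but not in $F^*$ have total $\nu$-weight at most $\Lambda D_j$.

Fix $\theta\in[\theta_j,\theta_{j+1}]$ and put $H=H(\rho_j,\theta)$. Since $\theta\le1/(96J^2)$, Lemma 3 bounds the expected number of circuits modulo $H$ of size greater than $\ell$ inside $T_{\rho_{j+1}}$ by
$$\sum_{\ell<i\le n}2\cdot2^{J(4\theta i+1)}2^{-i/J}\le2^{1+2J-\ell/(2J)}=2^{1-10J}\le\theta_0/4.$$
Circuit relations span all linear relations. Hence $H\cap\langle T\rangle$ is spanned by the spaces $\langle C\rangle\cap H$, over circuits $C\subseteq T$ modulo $H$. Lemma 2(b) for $H_{j+1}$ and (3) now give
$$\theta_0D_{j+1}\le\mathbb E\dim_{F^*}\big(H\cap\langle T_{\rho_{j+1}}\rangle\big)\le\nu_{j,\theta}\{L:L\not\subseteq F^*\}+\theta_0/4.$$
All these lines lie in $H_j$. Averaging over $\theta$ gives $\theta_0D_{j+1}\le\Lambda D_j+\theta_0/4$, that is, $D_{j+1}\le(D_j+1)/4$. The $D_j$ are nonnegative integers, so $D_{j+1}\le D_j/2$. Since $D_0\le n<2^J$, we get $D_J=0$. ∎

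### A.2 Proof of Theorem 1

(a) Take $\rho\asymp\log^{-9}n$ small enough for Proposition 1. Let $b=\lceil C\log n\rceil$, and choose $c$ so that $n\rho\ge2m_nb$. We may assume $m_n\ge1$.

By Lemma 6(a), $G_{m_n}(p^\star)$ has a basis of at most $2m_n$ vectors, each spanned by $m_n$ samples with probability at least $1/2$. Fix such a vector $y$. Except with probability $e^{-b/4}$, the set $T_\rho$ contains $b$ disjoint blocks of size $m_n$. Over the data and $T_\rho$ together,
$$\mathbb P[y\notin\langle T_\rho\rangle]\le e^{-b/4}+2^{-b}.$$
Apply Markov's inequality and a union bound. For large $C$, with probability at least $1-\delta$ over the data, each basis vector lies in $\langle T_\rho\rangle$ with conditional probability at least $1/2$. Proposition 1 completes the proof.

(b) Lemma 1 gives $\mathbb P[F\not\subseteq\mathsf{span}S']\le\eta$. Given any value of $F$ not contained in $G_{6n}(p^\star)$, this event has probability at least $1/2$. ∎

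### A.3 Proof of the lower bounds in Theorems 2 and 3

Draw $U$ from Haar measure, and let the data be $X_i=UP_dZ_i$. For sampling, let $Y$ be a draw from $\widehat p$. For score estimation, let $Y=X_t+t\widehat s(X_t)$ at an independent test point. Projecting $Y$ onto the unit ball does not increase the Wasserstein or denoising loss, so assume $\|Y\|\le1$.

Put $y_d=U^\top Y\in\mathbb B$. This is a private function of $S=(Z_1,\dots,Z_n)$, with $U$ and the test point treated as internal randomness. We use the norm $|y|_w^2=\sum_j2^{-j}y_j^2$, in which $\mathbb B$ is compact and $\|\cdot\|$ is lower semicontinuous.

**Step 1: reduction to the span of the data.** Split $y_d=y^\parallel+y^\perp$ along $E=P_d\,\mathsf{span}S$. Each coordinate of $y^\perp$ equals $\langle Y,Uv\rangle$ for some $v\perp E$ that depends only on $S$ and has $\|v\|\le1$.

Condition on $S$, the data and the trained estimator. Then $Uv$ is uniform on a sphere in a space of dimension $d'\ge d-n$. Its marginal moments are bounded by Gaussian ones, so $\mathbb E\exp(d'\langle z,Uv\rangle^2/4)\le\sqrt2$ for each fixed $z$ with $\|z\|\le1$.

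Let $I$ be the conditional mutual information between $Y$ and $U$. For sampling, $I=0$. For score estimation, $I\le1/(2t)$, because $X_t$ is a Gaussian observation of a vector of norm at most one. The Donsker–Varadhan inequality, $\mathbb E_Ph\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^h$, gives
$$\mathbb E|y^\perp|_w^2\le\frac{4(I+\log\sqrt2)}{d-n}\longrightarrow0.$$

Define
$$g(y,S)=\min\{|y-z|_w:\ z\in\mathsf{span}S,\ \|z\|\le2\}.$$
For fixed $S$, the operator $P_d$ tends to the identity in norm on $\mathsf{span}S$. Hence, for large $d$, we can write $y^\parallel=P_dz$ with $z\in\mathsf{span}S$, $\|z\|\le2$ and $\|z-y^\parallel\|\to0$. It follows that $g(y_d,S)\to0$ in probability.

**Step 2: passing to fresh data.** The function $g$ can only decrease as points are added. By Lemma 1, for every $r>0$,
$$\liminf_d\mathbb P[g(y_d,S')\le r]\ge1-\eta.$$
Let $y$ be any subsequential limit in law of $y_d$ in $(\mathbb B,|\cdot|_w)$, independent of $S'$. Since $g$ is continuous in its first argument, Fatou's lemma shows that $z\mapsto\mathbb P[g(z,S')\le r]$ is upper semicontinuous. The portmanteau theorem gives $\mathbb P[g(y,S')\le r]\ge1-\eta$.

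Letting $r\downarrow0$ yields $\mathbb P[y\in\mathsf{span}S']\ge1-\eta$. Therefore
$$\mathbb P[y\notin G_{6n}(\mu)]\le2\eta.\tag{4}$$

**Step 3: the risks.** Take any couplings of $Z\sim\mu$ with $y_d$. Compactness, lower semicontinuity and (4) give
$$\liminf_d\mathbb E\|P_dZ-y_d\|^q\ge e_q(6n)-2\eta,\qquad q=1,2.$$
For sampling, convexity gives $\mathbb EW_1(p^\star,\widehat p)\ge W_1(\mathsf{law}(P_dZ),\mathsf{law}(y_d))$. We use an optimal coupling and $q=1$.

For score estimation, take $Z$ to be the latent test point and $q=2$. This bounds the left side of (1) from below. The last term of (1) is at most $\omega(t)$, by comparison with the linear denoisers $UP_{D\wedge d}U^\top$. ∎

### A.4 Proof of the upper bounds in Theorems 2 and 3

Linear maps preserve linear relations, so $UP_dG_m(\mu)\subseteq G_m(p^\star)$.

**Score estimation.** For the estimator (2), the left side of (1) equals $\mathbb E\,\mathrm{dist}(X,F)^2+t\,\mathbb E\dim F$. By Theorem 1(a), this is at most $e_2(m_n)+2\delta+nt$.

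**Sampling.** Run Algorithm 1 on the first $n_0=\lceil\log^2n\rceil$ samples, with $\rho=(\log n_0)/n_0$ and $\delta=n^{-a}$. Proposition 1 applies for large $n$, and gives $\dim F=O((\log\log n)^3)$. Since $n_0\rho\to\infty$, the argument of A.2 shows that, for each fixed $m$, we have $F\supseteq G_m(p^\star)$ with probability $1-o(1)$, uniformly in $p^\star$.

The unit ball of $F$ has a $(1/\log n)$-net with $n^{o(1)}$ points. Round each remaining sample to its nearest net point, and add independent Laplace noise of scale $2/\varepsilon$ to the counts. Let $\widehat p$ be a probability vector closest in $\ell_1$ to the noisy frequencies. The two stages use disjoint samples, so $\widehat p$ is private.

The noise contributes $n^{-1+o(1)}$ to the expected error. Hence, uniformly in $d$ and $U$,
$$\mathbb EW_1(p^\star,\widehat p)\le\mathbb EW_1(\mu,\mu_{n-n_0})+e_1(m)+o(1),$$
where $\mu_{n-n_0}$ is the empirical measure of the latent samples. The first term tends to zero because $\mathbb B$ is bounded and separable. Lemma 6(c) gives $e_1(m)\downarrow\mathbb E\,\mathrm{dist}(Z,G_\infty)$. Together with A.3, this proves Theorem 3. ∎

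### A.5 Proof of Corollary 1

In case (a), $\mu$ equals its flat part, so $Z\in G_\infty$ almost surely.

In case (b), delete from $K$ every relatively open set that is covered by countably many finite-dimensional subspaces. By separability, the whole deleted set has such a cover. The remainder $K^*$ is therefore nonempty and closed, and no nonempty relatively open subset of it lies in a finite-dimensional subspace. Thus $K^*$ is perfect, and the linearly independent $m$-tuples are open and dense in $(K^*)^m$.

We use Mycielski's theorem (Kechris, 1995, Theorem 19.1). Given comeager sets $R_m\subseteq X^m$ in a nonempty perfect Polish space $X$, it provides a Cantor set in $X$ whose $m$-tuples of distinct points all lie in $R_m$. Hence $K^*$ contains a linearly independent Cantor set. A nonatomic measure on that set gives zero mass to every finite-dimensional subspace. All its spaces $G_m$ vanish by Lemma 6(c), and Theorem 3 applies. ∎

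## B Proof of lemmas

### B.1 Proof of Lemma 1

Let $R_i$ be the law of $(Y,Z_{<i},Z_i)$, and let $Q_i=\mathsf{law}(Y,Z_{<i})\otimes\mu$. Replacing the $i$th input by an independent copy shows that $R_i(E)\le e^\varepsilon Q_i(E)+\delta$ for all events $E$. Thus $R_i\wedge e^\varepsilon Q_i$ has mass at least $1-\delta$.

Its density with respect to $Q_i$ is at most $e^\varepsilon$, and integrates in the last variable to at most one, almost everywhere. Interpolating with the constant $e^\varepsilon$, raise it to a function $f_i\le e^\varepsilon$ that integrates in the last variable to exactly one. On the exceptional null set, put $f_i=1$. Then $\mathrm{TV}(R_i,f_iQ_i)\le\delta$.

Draw $Y$, and then draw $\widetilde Z_i$ successively with density $f_i(Y,\widetilde Z_{<i},\cdot)$ with respect to $\mu$. By induction, $(Y,\widetilde Z_{\le n})$ is within total variation $n\delta$ of $(Y,S)$.

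Generate the $\widetilde Z_i$ by rejection sampling from a stream of $\mu$-samples independent of $Y$, accepting with probability $e^{-\varepsilon}f_i$. Given the past, each trial succeeds with probability $e^{-\varepsilon}\ge1/3$. By Chernoff's bound, the first $6n$ trials supply all $n$ points except with probability $e^{-n/4}$. Monotonicity of $\mathcal E$ finishes the proof. ∎

### B.2 Proof of Lemma 2

Put $A=\langle T_\rho\rangle$ and $f(V)=\mathbb E\dim(V\cap A)-\theta\dim V$. This function takes finitely many values, and its maximizers lie in the span of the data. It satisfies
$$f(V+V')+f(V\cap V')\ge f(V)+f(V').$$
So a sum of maximizers is a maximizer, and a largest one exists.

(a) For $V=H+\langle C\rangle$, optimality gives $\mathbb E[\dim(V\cap A)-\dim(H\cap A)]\le\theta|C|$. The bracket equals $\dim\big((V\cap(A+H))/H\big)$, which is at least $\lambda_H(C,T_\rho)$.

(b) This is the inequality $f(H)\ge f(H\cap F)$.

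(c) Let $f'$ and $H'$ be the objective and largest maximizer after the change, with the random spans coupled so that $A\subseteq A'$. The function $f'-f$ is increasing under inclusion, because $\dim(V\cap A')-\dim(V\cap A)=\dim_A(V\cap A')$. Hence
$$f'(H+H')-f'(H')\ge f'(H)-f'(H\cap H')\ge f(H)-f(H\cap H')\ge0,$$
so $H\subseteq H'$. For $y\notin H$, the increment $f(H+\mathbb Ry)-f(H)=\mathbb P[y\in A+H]-\theta$ must be negative. This proves the second assertion.

(d) The function $\theta\mapsto\max f$ is piecewise linear, with slope $-\dim H(\rho,\theta)$. It equals $\mathbb E\dim A$ at $0$ and vanishes at $1$. ∎

### B.3 Proof of Lemma 3

We first show that any fixed $T\subseteq[n]$ contains at most $(n+1)^{2b+1}$ circuits $C$ with $\lambda_H(C,T)\le b$, for each integer $b\geq0$.

Let $\mathcal K=\{z\in\mathbb R^T:\sum_jz_jx_j\in H\}$, and let $\pi_j$ be the $j$th coordinate functional on $\mathcal K$. The projection of $\mathcal K$ onto the coordinates in $C$ is
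$$\Big\{z\in\mathbb R^C:\ \sum_{j\in C}z_jx_j\in H+\langle T\setminus C\rangle\Big\}.$$
It has dimension $\lambda_H(C,T)+1$. Thus $E=\mathsf{span}(\pi_j:j\in C)$ has dimension at most $b+1$.

Let $E_0$ be spanned by those $\pi_j\in E$ with $j\notin C$. All of these vanish on the relation supported on $C$, while no $\pi_j$ with $j\in C$ does. Therefore $\dim E_0\le b$ and
$$C=\{j:\pi_j\in E\setminus E_0\}.$$
Both spaces are spanned by coordinate functionals, so there are at most $(n+1)^{b+1}(n+1)^b$ pairs $(E,E_0)$. This proves the count.

Now fix a circuit $C$ of size $i$. By Lemma 2(a) and Markov's inequality, with probability at least $\rho^i/2$ it lies in $T_\rho$ and has $\lambda_H(C,T_\rho)\le2\theta i$. Sum over $C$ and apply the count with $b=\lfloor2\theta i\rfloor$. ∎

### B.4 Proof of Lemma 4

Keep the parameters fixed, and append one vector to a list of $n-1$ vectors. Fix $j$ and $\theta\le2\theta_0=1/(4\ell)$. Let $H\subseteq H'$ be the values of $H(\rho_j,\theta)$ before and after, and put $h(\theta)=\dim H'-\dim H$. All circuits below have size at most $\ell$.

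Call $C\subseteq T$ *isolated modulo $H$* if $\lambda_H(C,T)=0$. Every relation modulo $H$ then splits into one on $C$ and one on $T\setminus C$. So an isolated circuit is disjoint from all other circuits in $T$. Also, disjoint isolated sets have linearly independent spans modulo $H$.

**Circuits containing the new index.** Let $C$ be such a circuit modulo $H'$. Given $C\subseteq T_{\rho_j}$, it is isolated modulo $H'$ with probability at least $3/4$, by Lemma 2(a). At most one such circuit is isolated, and only if the new index is sampled. Their total weight is thus at most $2\rho_j$.

**Circuits modulo both subspaces.** These have the same relation in both quotients, so they contribute the same weight to the same line.

**Circuits on old indices, modulo exactly one subspace.** Sample only the old indices. Lemma 2(a) holds for both $H$ and $H'$, since omitting the new index can only reduce $\lambda_{H'}$. Given $C\subseteq T_{\rho_j}$, the set $C$ is therefore isolated modulo both subspaces with probability at least $1/2$.

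Such a $C$ carries a relation modulo $H'$ that is not a relation modulo $H$. So its span modulo $H$ contains a nonzero vector of $H'/H$. The doubly isolated circuits modulo $H$ are pairwise disjoint, and so are those modulo $H'$. Within either family, these vectors are linearly independent. Each family thus has at most $h(\theta)$ members. Taking expectations bounds the total weight in this case by $4h(\theta)$.

Altogether, $\nu_{j,\theta}$ changes by at most $2\rho_j+4h(\theta)$. Lemma 2(d) gives $\int_0^1h\le\rho_j\le2\rho$. Hence $\nu$ changes by at most $J(4\rho+8\rho J/\theta_0)\le\Delta/2$. A replacement is one deletion and one addition. ∎

### B.5 Proof of Lemma 5

(a) Let $\mathcal L$ be the union of the two supports, so $|\mathcal L|\le2N$. Consider pairs $(B,V)$, where $B\subseteq\mathcal L$ and $V\supseteq\mathsf{span}B$ is spanned by lines of $\mathcal L$. Give each pair weight
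$$\gamma^{\dim V}\prod_{L\in B}(e^{\alpha\nu(L)}-1).$$
The marginal law of $V$ is proportional to $\gamma^{\dim V}e^{\alpha\nu(V)}$. It changes by a factor of at most $e^{2\alpha\Delta}=e^\varepsilon$ when $\nu$ is replaced by $\nu'$.

Conditioning on $V=\mathsf{span}B$ gives step 3. Given $B$, at most $(2N)^i$ choices of $V$ have $i$ extra dimensions. So $V\ne\mathsf{span}B$ has probability at most $\sum_{i\ge1}(2N\gamma)^i\le\delta/4$. The laws of $F$ and $V$ are thus within total variation $\delta/4$, for both $\nu$ and $\nu'$. The claim follows because $(1+e^\varepsilon)\delta/4\le\delta$.

(b) Condition on the lines of $B$ outside $F^*$. Let $\Pi$ be the law that includes each line $L\subseteq F^*$ independently with probability $1-e^{-\alpha\nu(L)}$. The conditional law of the remaining lines is $\Pi$ tilted by $\gamma^{-\dim_FF^*}$.

Let $\kappa$ be the codimension of their span in $F^*$. Then $\dim_FF^*\le\kappa$, and the normalizing constant of the tilt is at least one. Hence
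$$\mathbb P[F\not\supseteq F^*]\le\mathbb E_\Pi[\gamma^{-\kappa};\,\kappa>0].$$

Realize $\Pi$ by letting each line arrive at rate $\alpha\nu(L)$ during one unit of time. While the codimension is $i$, it drops at rate at least $\alpha\Lambda i$. Comparison with a pure death process shows that $\kappa$ is stochastically dominated by $\mathrm{Bin}(n,e^{-\alpha\Lambda})$. The last display is therefore at most
$$\sum_{i\ge1}\big(ne^{-\alpha\Lambda}/\gamma\big)^i\le\sum_{i\ge1}(\delta/2)^i\le\delta.\qquad∎$$

## C Auxiliary lemmas

**Lemma 6.** *The spaces $G_m=G_m(\mu)$ increase with $m$ and satisfy:*

*(a) $\dim G_m\le2m$.*

*(b) $\mu(V\setminus G_m)\le2\dim V/(m+1)$ for every finite-dimensional subspace $V$.*

*(c) The closure of $\bigcup_mG_m$ is $G_\infty$.*

*Proof.* Monotonicity is immediate from the definition.

(a) Take $r$ linearly independent vectors, each spanned with probability at least $1/2$. On average, $m$ samples span at least $r/2$ of them, and they never span more than $m$.

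(b) Among $m+1$ samples, at most $\dim V$ lie in $V$ and outside the span of the others. By exchangeability,
$$\mathbb P\big[Z\in V\setminus\mathsf{span}(Z_1,\dots,Z_m)\big]\le\frac{\dim V}{m+1}.$$
Each point outside $G_m$ fails to be spanned with probability at least $1/2$.

(c) By (b), the flat part is carried by $\bigcup_mG_m$, which gives one inclusion.

Conversely, let $y\ne0$ be spanned by $m$ samples with positive probability, with $m$ minimal. Almost surely on this event, no $m-1$ of the samples span $y$. Each $Z_i$ then lies in $\mathsf{span}(y,Z_j:j\ne i)$, a finite-dimensional subspace independent of $Z_i$. By maximality of $\mathcal V$, the part of $\mu$ outside $\mathcal V$ gives every such subspace zero mass. So almost surely on this event, all the $Z_i$ lie in the support of the flat part. Thus $y\in G_\infty$. ∎
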